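# Undoing the stopped clock: reversible sequences under informative failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stopped clock model, each missing value of a stationary sequence is replaced by the last recorded one. The known formula for recovering the extremal index of the original sequence needs failures independent of the sequence, and runs of consecutive records. We remove both requirements for sequences driven by a hidden reversible Markov chain whose transition operator is nonnegative and injective. Readings are attempted on an arbitrary independent stationary schedule, and succeed with a positive probability that depends on the current hidden state. The chain, the schedule and this probability are all unknown. Within this class, the law of the record determines the whole law of the original sequence. We then treat the two kinds of failure separately, under a spectral gap and second order tail conditions. If all readings are attempted, the success probability is bounded below and the spectrum lies above a small $\ell>0$, the minimax risk for the extremal index is $n^{-\Theta(\sqrt\ell)}$. If exactly every $k$th value is recorded, $k\ge2$, it has order $(\log n)^{-2/k}$.

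**keywords:** extreme values; failures model; missing not at random; identifiability; extremal index; tail dependence.

## 1 Introduction

Take a stationary real sequence $\{X_n\}_{n\in\mathbb Z}$ and indicators $U_n\in\{0,1\}$ of the times at which it is recorded. The stopped clock sequence (Ferreira and Ferreira, [3] 2022) is

$$
Y_n=\begin{cases}X_n,&U_n=1,\\ Y_{n-1},&U_n=0.\end{cases}
$$

We call $\{(U_n,U_nX_n)\}$ the *record*. When the $X_n$ are almost surely distinct, as in [3], we have $U_n=\mathbf 1_{\{Y_n\ne Y_{n-1}\}}$, so the record and $\{Y_n\}$ carry the same information.

Classical work on failures describes the extremes of the observed sequence (Hall and Hüsler, [5] 2006; Mladenović and Piterbarg, [10] 2006). Risk assessment needs those of $\{X_n\}$. In [3], the extremal index $\theta_X$ is expressed through $\{Y_n\}$ when $\{U_n\}$ is independent of $\{X_n\}$, a local condition $D^{(s)}(u_n)$ holds, and $s$ consecutive values can be recorded. This excludes an instrument that fails because the value is extreme. It also excludes sampling at a lower frequency than the one of interest (Robinson and Tawn, [14] 2000).

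We allow both. Our hypotheses are:

1. $\{Z_n\}$ is a stationary reversible Markov chain on a standard Borel space, with marginal law $\pi$. Its transition operator $Q$ is thus self-adjoint on $L^2(\pi)$.
2. Given $\{Z_n\}$, all the variables $X_n$ and $W_n\in\{0,1\}$ are independent. The law of $X_n$ is a fixed function of $Z_n$, and $W_n=1$ with probability $w(Z_n)>0$.
3. $U_n=V_nW_n$, where the *schedule* $\{V_n\}$ is a stationary $\{0,1\}$-valued sequence, almost surely not identically zero and independent of $\{(Z_n,X_n,W_n)\}$.

Such a collection is called a *model*. Only the record is observed, so we do not know whether a missing value was unscheduled or lost. The sequence $\{X_n\}$ need not be Markov.

We write $\langle f,g\rangle=\int fg\,d\pi$ and $\bar\varphi(z)=E(\varphi(X_0)\mid Z_0=z)$. Bounded functions act on $L^2(\pi)$ by multiplication, and operator inequalities refer to quadratic forms.

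**Example 1.1.** Let $\{Z_n\}$ be a reversible continuous time Markov process, with a strongly continuous semigroup, seen at integer times. Then $Q=e^{-L}$ with $L$ self-adjoint, so $Q$ is nonnegative and injective. This covers stationary one-dimensional diffusions, gradient diffusions in any dimension, and birth and death processes. We may take $X_n=f(Z_n)$, or a stochastic volatility sequence $X_n=f(Z_n)\eta_n$ with i.i.d. noise.

For instance, let $Z$ be a standard Ornstein–Uhlenbeck process, $X_n=-1/\log\Phi(Z_n)$ and $w(Z_n)=e^{-X_n}$. Then $X_n$ is standard Fréchet, while the recorded values have an exponentially light tail.

For independent data, value-dependent failures generally destroy identifiability (see Ma *et al.*, [9] 2024). It can be restored by completeness conditions on other observed variables (D'Haultfœuille, [2] 2010; Li *et al.*, [8] 2023). Hidden Markov models with finitely many states are identifiable under rank conditions (Gassiat *et al.*, [4] 2016). Reversibility is known to prevent aliasing when a Markov state is observed directly at equal intervals (Hansen and Scheinkman, [6] 1995). Here the failures depend on a hidden state in a general space, which the observations need not determine, and the schedule is unknown and may be dependent in time.

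In Section 2 we prove the main result: among models with nonnegative injective $Q$, the record determines the law of $\{X_n\}$. We also show that the assumptions cannot be dropped. Section 3 gives minimax rates for $\theta_X$ under additional regularity conditions, for each kind of failure separately. Section 4 concerns tail probabilities, and tail dependence between sequences that may never be recorded together.

## 2 Inference on $\{X_n\}$

The argument has two steps. First we continue analytically in the gaps between records and let some of them tend to zero. This produces the effect of $j$ independent attempts to read the same state. Then we continue analytically in $j$ and let it tend to zero, which removes the selection.

Continuation in time differences is familiar from Euclidean field theory (Osterwalder and Schrader, [12] 1973). The following lemma iterates the usual proof of the Müntz–Szász theorem. Put $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$.

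**Lemma 2.1.** *Let $\Lambda_0,\dots,\Lambda_r$ be sets of positive integers, each with divergent sum of reciprocals. Let $G$ be bounded and holomorphic on $\mathbb H^r$. If $G(t_1-t_0,\dots,t_r-t_{r-1})=0$ whenever $t_0<\dots<t_r$ and $t_l\in\Lambda_l$ for all $l$, then $G\equiv0$.*

*Proof.* The zeros of a nonzero bounded holomorphic function on $\mathbb H$ satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ (Rudin, [15] 1987, Chapter 15). Fix $t_0,\dots,t_{r-1}$. The zeros in the last variable violate this condition, so $G$ vanishes for every value of that variable. Fix such a value and use induction on $r$. ∎

**Theorem 2.2.** *Consider two models whose records have the same law, and mark the second with primes. Suppose that both of the following hold:*

*(a) $Q$ and $Q'$ are injective, or else $w$ and $w'$ are constant;*

*(b) $Q$ and $Q'$ are nonnegative, or else $P(U_0=U_m=1)>0$ for some odd $m$.*

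*Then $\{X_n\}$ and $\{X'_n\}$ have the same law.*

*Proof.* **Choice of times.** Apply the ergodic theorem to $\{V_{2n}\}$ and $\{V_{2n+1}\}$. Almost surely, each of them either vanishes identically or has a positive density of ones among the positive indices. Choose such a realization $v$ in the support of the law of $\{V_n\}$, with $v_0=1$. In the second case of (b), require also $v_m=1$.

For $i\ge0$, put $T_i=\{t\ge1:v_t=1\}$ in the first case of (b), and $T_i=\{t\ge1:v_t=1,\ t\equiv i\bmod2\}$ in the second. Each $T_i$ has positive density. Every finite subset of their union is scheduled with positive probability, because $v$ is in the support.

Fix bounded measurable $\varphi_0,\dots,\varphi_s$ and integers $j_0,\dots,j_s\ge1$, and put $r+1=\sum j_i$. Consider times $t_0<\dots<t_r$ divided into consecutive groups of sizes $j_0,\dots,j_s$, with group $i$ contained in $T_i$. If $t_l$ is the first time of group $i$, set $\psi_l=\varphi_i$ and $e_l=1$. Otherwise set $\psi_l=1$ and $e_l=0$.

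**Removing the schedule.** Let $J=\operatorname{sgn}Q$, with $\operatorname{sgn}0=1$. In both cases of (b),

$$
Q^{t_l-t_{l-1}}=J^{e_l}|Q|^{t_l-t_{l-1}}.
$$

By the spectral theorem, with $0^z=0$, the function

$$
F_\varphi(z)=\big\langle1,\ w\bar\psi_0\,J^{e_1}|Q|^{z_1}\,w\bar\psi_1\cdots J^{e_r}|Q|^{z_r}\,w\bar\psi_r\big\rangle
$$

is bounded and holomorphic on $\mathbb H^r$. Write $F_1$ for it when all $\varphi_i=1$. For the vector $g$ of gaps $t_l-t_{l-1}$, hypotheses (1)–(3) give

$$
E\prod_{l=0}^rU_{t_l}\psi_l(X_{t_l})=P(V_{t_0}=\dots=V_{t_r}=1)\,F_\varphi(g).
$$

The left side depends only on the law of the record, and it is positive when all $\varphi_i=1$. Dividing by that value cancels the schedule in each model. Thus $F_\varphi F_1'-F'_\varphi F_1$ vanishes at every such $g$. By Lemma 2.1,

$$
F_\varphi F_1'=F'_\varphi F_1\quad\text{on }\mathbb H^r.\tag{2.1}
$$

**Collapsing the groups.** Take $z_l=1$ when $e_l=1$, which gives the operator $J|Q|=Q$. If $w$ and $w'$ are constant, the choice $j_0=\dots=j_s=1$ already proves the theorem.

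Otherwise, let $z_l\downarrow0$ when $e_l=0$. By injectivity, $|Q|^{z_l}$ tends strongly to the identity. All factors are uniformly bounded, so $F_\varphi$ tends to

$$
\Psi_\varphi(j)=\big\langle1,\ w^{j_0}\bar\varphi_0\,Q\,w^{j_1}\bar\varphi_1\cdots Q\,w^{j_s}\bar\varphi_s\big\rangle
=E\prod_{i=0}^sw(Z_i)^{j_i}\varphi_i(X_i).
$$

The same holds in the second model. Hence (2.1) gives

$$
\Psi_\varphi(j)\Psi_1'(j)=\Psi'_\varphi(j)\Psi_1(j)\tag{2.2}
$$

for all vectors $j$ of positive integers.

**Removing the selection.** Since $0<w,w'\le1$, both sides of (2.2) extend to bounded holomorphic functions of $j\in\mathbb H^{s+1}$. By Lemma 2.1 they agree there. Let all $j_i\downarrow0$. Dominated convergence yields

$$
E\prod_{i=0}^s\varphi_i(X_i)=E\prod_{i=0}^s\varphi_i(X_i').\qquad∎
$$

Thus the record determines the marginal tail and the law of every maximum of $\{X_n\}$. It also determines the extremal index, cluster size law and tail dependence coefficients whenever they exist. If the record is ergodic, one infinite path suffices. In particular, the Fréchet tail in Example 1.1 can be recovered from the light-tailed observations.

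**Example 2.1.** None of the following assumptions can simply be omitted.

*Injectivity.* Define two laws for a pair $(S,w)$. Under $\mathsf A$, the variable $S$ has density $x^{-2}$ on $[1,\infty)$ and $w=1/2$. Under $\mathsf B$, it has density $h(x)x^{-2}$ and $w=1/(2h(S))$, where

$$
h=\tfrac12\mathbf 1_{[1,2)}+\tfrac32\mathbf 1_{[2,\infty)}.
$$

Under either law, a value in $dx$ is recorded with probability $\frac12x^{-2}dx$. So i.i.d. states with these laws, with $X_n=S_n$, give the same record and different tails.

*Reversibility.* Represent the same two sequences by the states $Z_n=((S,w)_{n+i})_{i\in\mathbb Z}$. Now $Q$ is unitary, hence injective, and the records still agree.

*Condition (b).* If scheduled times always differ by even numbers and $w\equiv1$, standard Gaussian AR(1) sequences with coefficients $\phi$ and $-\phi$ give the same record.

*Dependence on the current state only.* Let $V_n\equiv1$, and let the chain have transition density $q\ge\epsilon$ with respect to $\pi$. Record $Z_n$ with probability $\epsilon/q(Z_{n-1},Z_n)$. Given the past, a value in $dz$ is recorded with probability $\epsilon\pi(dz)$, whatever $q$ is. Brownian motions on a circle with two different speeds can therefore have the same record.

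When every reading is attempted, the inversion is explicit. This includes i.i.d. schedules, which can be absorbed into $w$. Given polynomials $p_i(x)=\sum_jp_{i,j}x^j$, define the observable statistic

$$
H(p_0,\dots,p_r)=\sum_{j_0,\dots,j_r\ge0}\ \prod_{i=0}^rp_{i,j_i}\,\varphi_i(X_{t_i})\,U_{t_i}U_{t_i+1}\cdots U_{t_i+j_i},
$$

where $t_0=0$ and $t_{i+1}=t_i+j_i+2$.

**Proposition 2.3.** *Suppose that $V_n\equiv1$ and $w\ge c>0$. Put $K=w^{1/2}Qw^{1/2}$ and $R(p)=w^{-1/2}Kp(K)w^{-1/2}$. Then*

$$
EH(p_0,\dots,p_r)=\big\langle1,\ w\bar\varphi_0R(p_0)Q\cdots w\bar\varphi_rR(p_r)Q\,1\big\rangle.\tag{2.3}
$$

*If $Q$ is nonnegative and injective and $xp_i(x)=1-(1-x)^d$ for all $i$, this tends to $E\prod_{i=0}^r\varphi_i(X_i)$ as $d\to\infty$. In particular,*

$$
P(X_0>u)=\lim_{d\to\infty}\sum_{j=0}^{d-1}(-1)^j\binom d{j+1}P(Y_0>u,\ U_0=\dots=U_j=1).\tag{2.4}
$$

*Proof.* The times from $t_i$ up to $t_{i+1}$ contribute the operator $w\bar\varphi_i(Qw)^{j_i}Q^2$. Since $(Qw)^jQ=w^{-1/2}K^{j+1}w^{-1/2}$, summation gives (2.3). Under the further assumptions, $K$ is injective and $0\le K\le1$. Therefore $(1-K)^d\to0$ and $R(p_i)\to w^{-1}$ strongly. ∎

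## 3 The extremal index of $\{X_n\}$

Fix $0<\rho<1$, $0<c\le1/3$, and a constant $M$ that is sufficiently large in terms of $\rho$. We consider models with almost surely distinct $X_n$ that satisfy:

- **(C1)** $0\le Q\le\rho$ on functions of mean zero.
- **(C2)** $M^{-1}\le uP(X_0>u)\le M$ for $u\ge1$.
- **(C3)** For some $\theta_X$ and all $r,u\ge1$,
$$\big|P(X_1\le u,\dots,X_r\le u\mid X_0>u)-\theta_X\big|\le M(\rho^r+r/u).$$

Condition (C1) implies geometric strong mixing, so $\theta_X$ is the extremal index (O'Brien, [11] 1987). We distinguish two subclasses:

- $\mathcal C_\ell$, with *informative failures*: $V_n\equiv1$, $w\ge c$ and $Q\ge\ell$. A reversible jump process with jump rates at most $\frac12\log(1/\ell)$ satisfies the last inequality.
- $\mathcal C^{(k)}$, with *subsampling*: $w\equiv1$, and the schedule is a uniformly chosen coset of $k\mathbb Z$.

Let $\mathcal R_n(\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}E|\hat\theta-\theta_X|$, where $\hat\theta$ is based on the record at times $1,\dots,n$. Positive constants $C,\gamma$ may change from line to line. They depend only on $\rho,c,M$, and on $k$ when it is present.

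The proofs use polynomial approximation for upper bounds and its dual, moment matching, for lower bounds. This strategy comes from functional estimation (Wu and Yang, [16] 2019; Polyanskiy and Wu, [13] 2019).

We need three elementary facts. First, suppose that (C1) holds and $V_n\equiv1$. Let $H$ depend on the record at $L\le n/2$ consecutive times. By the Markov property, its translates at distance $t\ge L$ have covariance at most $\|H\|_\infty^2\rho^{t-L+1}$ in absolute value. Their average $\widehat H$ over the sample therefore satisfies

$$
E|\widehat H-EH|\le C\|H\|_\infty\sqrt{L/n}.\tag{3.1}
$$

The same bound applies to the subsampled sequence, whose hidden chain has operator $Q^k$.

Second, let $0\le A\le B$ with $B>0$. Given estimates $\hat A,\hat B$, let $\hat\theta$ be $\hat A/\hat B$ truncated to $[0,1]$, or zero if $\hat B\le0$. Considering separately the cases $\hat B\le B/2$ and $\hat B>B/2$ gives

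$$
|\hat\theta-A/B|\le2\big(|\hat A-A|+|\hat B-B|\big)/B.\tag{3.2}
$$

Third, if the records of two models are at total variation distance at most $1/2$, the minimax risk for a parameter is at least a quarter of the difference between its two values. This is Le Cam's two-point bound.

**Lemma 3.1.** *Let $0<\ell\le\rho/4$, $0<\varepsilon\le1$ and $n\ge2$. There are two models in $\mathcal C_\ell$ with the following properties, where the constants depend only on $\rho$.*

*(i) Their records at times $1,\dots,n$ are at total variation distance at most $1/2$.*

*(ii) Both $\theta_X$ and $P(X_0>3)$ differ between them by at least $\gamma\varepsilon n^{-C\sqrt\ell}$.*

*(iii) In both, $\langle f,\log(1/Q)f\rangle\le C\|f\|_\infty^2(1+\varepsilon\log(1/\ell))$ for bounded $f$.*

*Proof.* Take $d=\lceil C\log n\rceil\ge2$ such that

$$
n\Big(d+\frac1{1-\rho}\Big)\rho^d\le\frac12.\tag{3.3}
$$

Let $\Delta$ be the uniform distance on $[\ell,\rho]$ from the constant $1$ to the space of functions $\lambda q(\lambda)/(1-\lambda)$ with $\deg q\le d$. The polynomial $1-\lambda-\lambda q(\lambda)$ equals $1$ at zero. The extremal property of Chebyshev polynomials therefore gives

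$$
\Delta\ge\left(\frac{1-\sqrt{\ell/\rho}}{1+\sqrt{\ell/\rho}}\right)^{d+1}\ge n^{-C\sqrt\ell}.
$$

By the Hahn–Banach theorem, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[\ell,\rho]$ that annihilates this space, with total variation $1$ and total mass $\Delta$. With $\mathsf A,\mathsf B$ from Example 2.1, put

$$
\alpha_\pm=\varepsilon\sigma_\pm+(1-\varepsilon/2)\delta_\rho,\qquad
\nu_\pm=\tfrac12(\alpha_\pm\otimes\mathsf A+\alpha_\mp\otimes\mathsf B).
$$

Each $\nu_\pm$ is a probability law for a state $(\lambda,S,w)$, with $w\ge1/3$. For $\nu=\nu_\pm$, let the chain keep its state with probability $\lambda$, and otherwise draw a new one from $\nu$. Set $X_n=S_n+\eta_n$, with independent uniform variables $\eta_n$ on $[0,1]$.

The stationary law is $\pi=\beta\nu/(1-\lambda)$, where $\beta\in[1-\rho,1]$ is the same in both models. We have

$$
\langle f,Qg\rangle=\int\lambda fg\,d\pi+\beta\int f\,d\nu\int g\,d\nu .
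$$

So $Q$ is self-adjoint and $Q\ge\lambda\ge\ell$. Also,

$$
\langle f,(1-Q)f\rangle=\min_a\int(1-\lambda)(f-a)^2d\pi\ge(1-\rho)\operatorname{Var}_\pi f,
$$

which gives (C1). Operator monotonicity of the logarithm gives $\log(1/Q)\le\log(1/\lambda)$, and (iii) follows.

Write $|\alpha|$ for the total mass of $\alpha$, and put

$$
D_\pm=|\alpha_\pm|+\tfrac32|\alpha_\mp|,\qquad
N=\int\frac\lambda{1-\lambda}\,d\big(\alpha_\pm+\tfrac32\alpha_\mp\big).
$$

The choice of $\sigma$ makes $N$ independent of the sign. Moreover $\gamma\le N\le C$, $2\le D_\pm\le3$ and $D_--D_+=\varepsilon\Delta/2$. For $u\ge2$,

$$
P(S_0>u)=\frac{\beta(D_\pm+N)}{2u},\qquad
P(S_0>u,\text{ new draw at time }1)=\frac{\beta D_\pm}{2u}.
$$

The second event differs from $\{X_0>u,\ X_1\le u,\dots,X_r\le u\}$ in only two cases: $S_0\in(u-1,u]$, or $S_0>u$ and one of at most $r$ new draws exceeds $u-1$. These have probability $O(r/u^2)$. Hence (C2) and (C3) hold, with

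$$
\theta_X=\frac{D_\pm}{D_\pm+N},\qquad P(X_0>3)=\frac\beta2(D_\pm+N)\log\frac32.
$$

This proves (ii).

Finally, cut time into blocks at the new draws. Let $\mathsf A_j,\mathsf B_j$ be the laws of the record on a block of length $j$ when $(S,w)$ has law $\mathsf A,\mathsf B$. A new block has length $j$ and a given record according to the measure

$$
\tfrac12\big(a_j^\pm\mathsf A_j+a_j^\mp\mathsf B_j\big),\qquad a_j^\pm=\int\lambda^{j-1}(1-\lambda)\,d\alpha_\pm.
$$

Its mass does not depend on the sign, so the block boundaries have the same law in both models. Given the boundaries, the blocks are independent. Their conditional laws agree for $j=1$, because $\mathsf A_1=\mathsf B_1$. They agree for $2\le j\le d$, because $\sigma$ annihilates $\lambda^{j-1}(1-\lambda)$.

The records can thus be coupled to coincide unless a block longer than $d$ meets $[1,n]$. A given time lies in such a block with probability at most $(d+(1-\rho)^{-1})\rho^d$. Now (3.3) gives (i). ∎

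**Theorem 3.2.** *For all $n\ge2$ and $0<\ell\le\rho/4$,*

$$
\gamma\,n^{-C\sqrt\ell}\le\mathcal R_n(\mathcal C_\ell)\le C\,n^{-\gamma\sqrt\ell}.
$$

*In particular, for $0<\ell_n\le\rho/4$, uniformly consistent estimation of $\theta_X$ over $\mathcal C_{\ell_n}$ is possible if and only if $\ell_n\log^2n\to\infty$.*

*Proof.* The lower bound follows from Lemma 3.1 with $\varepsilon=1$.

For the upper bound, put $a=c\ell\le1/12$. The spectrum of $K$ lies in $[a,1]$. Let $b=\lceil2/\sqrt a\rceil$ and, with $\mathsf T_b$ the Chebyshev polynomial, define

$$
\tau(x)=\mathsf T_b\Big(\frac{1+a-2x}{1-a}\Big)\Big/\mathsf T_b\Big(\frac{1+a}{1-a}\Big).
$$

The denominator is at least $\frac12e^{2b\sqrt a}$. So $\tau(0)=1$ and $|\tau|\le1/4$ on $[a,1]$. All roots of $\tau$ are positive, so its absolute coefficients sum to $\tau(-1)\le7^b$.

For $m\ge0$, set $q_m(x)=\tau(x)^m(1-\tau(x))/x$. This polynomial has degree below $(m+1)b$, and its absolute coefficients sum to at most $7^{(m+1)b}$. The spectral theorem gives

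$$
\sum_{m\ge0}R(q_m)=w^{-1},\qquad\|R(q_m)\|\le\frac5{4c}\,4^{-m}.\tag{3.4}
$$

Let $s=\lfloor\log n/(11b)\rfloor$. If $s$ is below any fixed constant, the claimed bound is trivial, so assume that $s$ is large. For $r+1\le s/2$ and $|\varphi_i|\le1$, put $d=s-r-1$ and

$$
H=\sum_{m_0+\dots+m_r\le d}H(q_{m_0},\dots,q_{m_r}).
$$

There are at most $2^s$ terms, so $\|H\|_\infty\le14^{bs}\le n^{1/4}$. The statistic involves at most $2bs\le\log n$ consecutive times.

By (2.3) and (3.4), the untruncated sum of expectations equals $E\prod\varphi_i(X_i)$. Writing $|m|=\sum m_i$, the bias is therefore at most

$$
\Big(\frac5{4c}\Big)^{r+1}\sum_{|m|>d}4^{-|m|}\le\Big(\frac5{4c}\Big)^{r+1}2^{-d}\sum_m2^{-|m|}=\Big(\frac5{2c}\Big)^{r+1}2^{-d}.
$$

Together with (3.1), this gives

$$
E\Big|\widehat H-E\prod_{i=0}^r\varphi_i(X_i)\Big|\le C(3/c)^r2^{-s/2}.\tag{3.5}
$$

Choose $u=2^{s/8}$, and let $r$ be the largest integer with $(3/c)^r\le2^{s/8}$. Use (3.5) to estimate

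$$
A=P(X_0>u,\ X_1\le u,\dots,X_r\le u),\qquad B=P(X_0>u).
$$

By (3.2), (C2) and (C3),

$$
E|\hat\theta-\theta_X|\le C2^{-s/4}+M(\rho^r+r/u)\le Ce^{-\gamma s}.
$$

Since $s\ge\gamma\sqrt\ell\log n-1$, the result follows. ∎

The estimator uses the bounds $c$ and $\ell$, but does not fit the hidden chain or the function $w$. We next obtain the exact order of the risk under subsampling.

**Theorem 3.3.** *For each $k\ge2$, we have $\mathcal R_n(\mathcal C^{(k)})\asymp(\log n)^{-2/k}$ as $n\to\infty$.*

*Proof.* Let $E_d$ be the error of best uniform approximation of $x^{1/k}$ on $[0,1]$ by polynomials of degree at most $d$. We use the classical estimate $E_d\asymp d^{-2/k}$ (Bernstein, [1] 1938, applied to $|x|^{2/k}$).

**Upper bound.** Put $u=n^{1/10}$, $B=P(X_0>u)$, $\xi(z)=P(X_0>u\mid Z_0=z)$ and $\Pi=1-\xi$. Then $\|\xi\|^2\le B$. For an operator $T$, write

$$
\Gamma_m(T)=\langle\xi,T(\Pi T)^{m-1}\xi\rangle.
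$$

Decomposing at the next exceedance gives

$$
P(X_0>u,\ X_1\le u,\dots,X_r\le u)=B-\sum_{m=1}^r\Gamma_m(Q).\tag{3.6}
$$

Let $\mathsf P$ be the projection onto constants and $\rho_1=(1+\rho)/2$. Suppose that $T$ is self-adjoint, $T1=1$, and $T_0=T-\mathsf P$ has norm at most $\rho_1$. Since $T_0\Pi1=-T_0\xi$, we have

$$
|\langle\xi,(T_0\Pi)^i1\rangle|\le\rho_1^iB,\qquad i\ge0.
$$

Expand $\Gamma_m(\mathsf P+T_0)$ according to the first and last occurrences of $\mathsf P$. The product between them is a contraction. Hence

$$
|\Gamma_m(T)-\Gamma_m(T_0)|\le B^2/(1-\rho_1)^2.
$$

Apply this to both $T$ and $Q$, and telescope the remaining products. We obtain

$$
|\Gamma_m(T)-\Gamma_m(Q)|\le Bm\rho_1^{m-1}\|T-Q\|+CB^2.\tag{3.7}
$$

Take $d=\lfloor\delta\log n\rfloor$ and $r=\lceil\sqrt d\rceil$, where $\delta>0$ is small and fixed. For $m\le r$, choose a polynomial $q_m$ of degree at most $d/m$ such that

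$$
q_m(0)=0,\qquad q_m(1)=1,\qquad\sup_{[0,1]}|q_m(x)-x^{1/k}|\le C(m/d)^{2/k}.
$$

An affine correction of the best approximation has these properties. Expansion in shifted Chebyshev polynomials shows that its absolute coefficients sum to at most $C^{d/m}$.

Since $Q\ge0$, we have $\|q_m(Q^k)-Q\|\le C(m/d)^{2/k}$. For large $n$, (3.7) therefore applies to $T=q_m(Q^k)$ for all $m\le r$. Replacing $\Gamma_m(Q)$ by $\Gamma_m(q_m(Q^k))$ in (3.6) changes it by at most $CB(d^{-2/k}+rB)$.

Expanding the polynomials writes $\Gamma_m(q_m(Q^k))$ as the expectation of a statistic of $d+1$ consecutive subsampled values. This statistic is bounded by $C^d$, which is at most $n^{1/4}$ for small $\delta$. Estimate these expectations and $B$ by sample averages. Then (3.1), (3.2), (C2) and (C3) give

$$
E|\hat\theta-\theta_X|\le C\big(d^{-2/k}+ru\,n^{-1/5}+\rho^r+r/u\big)\le C(\log n)^{-2/k}.
$$

**Lower bound.** Given a probability measure $\alpha$ on $[0,\rho]$, let the state be a Poisson configuration of "storms" $(\lambda,S)$ with intensity $\alpha(d\lambda)S^{-2}dS$, $S\ge1$. At each step, every storm survives independently with probability $\lambda$. New storms arrive with $1-\lambda$ times this intensity. Let $X_n$ be the largest $S$ present, or zero if there is none, plus independent uniform noise on $[0,1]$.

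For the functions $e(f)=e^{-\int f}\prod_{\text{storms}}(1+f)$, with the integral taken against the intensity, we have $Qe(f)=e(\lambda f)$. Thus $Q$ multiplies kernels in the $j$th Poisson chaos by $\lambda_1\cdots\lambda_j$ (see Last and Penrose, [7] 2018, Chapter 18). This proves reversibility and (C1).

Storms with height in $(u-1,u]$ at time zero have probability $O(u^{-2})$. Two storms above $u-1$ during $[0,r]$, one present at time zero, have probability $O(r/u^2)$. Outside these events, the event in (3.6) occurs exactly when a storm above $u$ ends at time zero. So (C2) and (C3) hold, with $\theta_X=1-\int\lambda\,d\alpha$.

By the Hahn–Banach theorem, there are probability measures $\alpha_\pm$ with equal moments $\mu_j=\int\lambda^{kj}d\alpha_\pm$ for $0\le j\le d$, whose means differ by $2\rho E_d$.

Fix the sampled times. Each storm seen at these times occupies an interval of them. The intervals form a Poisson process, with independent heights whose law does not depend on $\alpha$. The intensity of storms present at $j+1$ given consecutive sampled times is $\mu_j$. By inclusion and exclusion, intervals with at most $d-1$ points have the same intensity in both models. Longer intervals have total intensity at most $n\rho^{d-1}$ in each.

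The records are thus at total variation distance at most $2n\rho^{d-1}$. Take $d=\lceil C\log n\rceil$ and apply the two-point bound. ∎

We have not determined the constant in the exponent of Theorem 3.2. Nor do we obtain a rate when informative failures and an unknown dependent schedule act together, although Theorem 2.2 gives identifiability in that case.

## 4 Tail probabilities and tail dependence

Diffusions typically do not satisfy $Q\ge\ell>0$. A natural substitute is a bound on

$$
\mathcal E(f)=\langle f,\log(1/Q)f\rangle,
$$

which is the Dirichlet form in Example 1.1. Under this weaker condition, uniform recovery remains possible but is very slow.

**Proposition 4.1.** *Fix $u$ and put $\xi(z)=P(X_0>u\mid Z_0=z)$. Consider the models with (C1), $Q$ injective, $V_n\equiv1$, $w\ge c$ and $\mathcal E(\xi)+\mathcal E(1/w)\le M$. Over this class, the minimax mean absolute error for estimating $P(X_0>u)$ has order $1/\log\log n$.*

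*Proof.* Use the empirical version of (2.4), with $d=\lfloor\frac14\log_2n\rfloor$. The statistic is bounded by $2^d$, so its sampling error is $O(n^{-1/5})$ by (3.1). By (2.3), its absolute bias is

$$
|\langle w^{1/2}\xi,(1-K)^dw^{-1/2}\rangle|.
$$

For $f=\xi$ or $f=1/w$, the inequality $(1-x)^d\le(1+dx)^{-1}$ on $[0,1]$ gives

$$
\langle w^{1/2}f,(1-K)^dw^{1/2}f\rangle
\le\langle f,(w^{-1}+dQ)^{-1}f\rangle
\le\langle f,(1+dQ)^{-1}f\rangle.
$$

Splitting the spectrum of $Q$ at $d^{-1/2}$ bounds the last expression by $\|f\|^2/\sqrt d+2\mathcal E(f)/\log d$. By the Cauchy–Schwarz inequality, the bias is $O(1/\log d)$.

For the lower bound, translate the observations so that $u=3$. Apply Lemma 3.1 with $\ell=(\log n)^{-2}$ and $\varepsilon=1/\log(1/\ell)$. Both models have $w\ge1/3$, so (iii) places them in the class. Their tail probabilities differ by at least $\gamma/\log\log n$. ∎

Finally, consider several sequences $\{X_n^a\}$, $a=1,\dots,q$, driven by the same chain, with clocks $U_n^a=V_n^aW_n^a$. Given the chain, all $X_n^a$ and $W_n^a$ are independent and satisfy (2), with success probabilities $w_a>0$. The vector of schedules is stationary and independent of the other variables, and each of its components satisfies (3). The schedules may depend on one another in any way.

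**Proposition 4.2.** *Among such models with nonnegative injective $Q$, the joint law of the records determines the law of $\{(X_n^1,\dots,X_n^q)\}$. In particular, it determines*

$$
\lambda(X^b_{n+m}\mid X^a_n)=\lim_{x\to\infty}P(X^b_{n+m}>x\mid X^a_n>x),\qquad m\ge0,
$$

*whenever this limit exists.*

*Proof.* As in Theorem 2.2, choose a realization in the support of the vector schedule in which every component has positive density. Take distinct increasing times, divided into groups $i=0,\dots,s$. Group $i$ now contains $j_{i,a}\ge1$ scheduled times of component $a$, for each $a$, in a fixed order. Attach a bounded function $\varphi_{i,a}$ to one of these times and the function $1$ to the others.

The schedule cancels as before, and Lemma 2.1 gives (2.1). Set the gaps between groups to one and let those within groups tend to zero. Conditional independence gives (2.2) with

$$
\Psi_\varphi(j)=E\prod_{i,a}w_a(Z_i)^{j_{i,a}}\varphi_{i,a}(X_i^a).
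$$

Apply Lemma 2.1 in the variables $j_{i,a}$ and let them tend to zero. ∎

**Example 4.1.** One instrument alternates between two sites, and at each site it may fail with a probability that depends on the values at both. The sites are never recorded together. For i.i.d. pairs, even with no further failures, the records say nothing about the copula. If instead the pairs are functions of a hidden reversible diffusion, Proposition 4.2 shows that the records determine their joint law within that class, including the probability of simultaneous extremes.

## References

[1] Bernstein, S. (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2, 169–190.

[2] D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154, 1–15.

[3] Ferreira, H., Ferreira, M. (2022). The stopped clock model. *Dependence Modeling* 10. doi:10.1515/demo-2022-0101; arXiv:2003.09126.

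[4] Gassiat, É., Cleynen, A., Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26, 61–71.

[5] Hall, A., Hüsler, J. (2006). Extremes of stationary sequences with failures. *Stoch. Models* 22, 537–557.

[6] Hansen, L.P., Scheinkman, J.A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.

[7] Last, G., Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[8] Li, Y., Miao, W., Shpitser, I., Tchetgen Tchetgen, E.J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79, 3203–3214.

[9] Ma, T., Verchand, K.A., Berrett, T.B., Wang, T., Samworth, R.J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

[10] Mladenović, P., Piterbarg, V. (2006). On asymptotic distribution of maxima of complete and incomplete samples from stationary sequences. *Stochastic Process. Appl.* 116, 1977–1991.

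[11] O'Brien, G.L. (1987). Extreme values for stationary and Markov sequences. *Ann. Probab.* 15, 281–291.

[12] Osterwalder, K., Schrader, R. (1973). Axioms for Euclidean Green's functions. *Comm. Math. Phys.* 31, 83–112.

[13] Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Robinson, M.E., Tawn, J.A. (2000). Extremal analysis of processes sampled at different frequencies. *J. R. Stat. Soc. B* 62, 117–135.

[15] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

[16] Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
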